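\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\claim}[2]{\smallskip\noindent(#1)~\emph{#2}\smallskip}

\begin{document}

\title{How many orthogonal zero modes of a random graph\\ can be strictly localized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero modes of the adjacency matrix of the random graph with $N$ vertices and fixed average connectivity $\alpha$. Bauer and Golinelli predicted that they delocalize for $1.421529\cdots<\alpha<3.154985\cdots$, because one particular family of localized states is then incomplete. We bound what can be achieved by any orthonormal family of zero modes whose supports have diameter at most $R$, where $R\to\infty$ and $\alpha^{5R}\le N$. Up to $o(N)$, the best such family misses between $c\,\ell(\alpha)N$ and $\ell(\alpha)N$ dimensions of the kernel. Here $c>0$ is an absolute constant and $\ell(\alpha)$ is an explicit density of loops, positive exactly between the two thresholds. In this range, every orthonormal basis of the kernel therefore has a positive fraction of vectors with supports of diameter at least of order $\log N$. The missing density vanishes at both thresholds with exponent $3$, whereas the original family gives exponent $1$. The obstruction disappears if one gives up orthogonality or allows exponential tails.
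\end{abstract}

Sparse random graphs offer one of the simplest settings for quantum percolation. We take $N$ vertices, draw each possible edge independently with probability $p=\alpha/N$, and let a particle hop on the resulting graph $G$, with the adjacency matrix $H$ as Hamiltonian. The average connectivity $\alpha>0$ stays fixed while $N\to\infty$. For random quantities, $o(1)$ means convergence to $0$ in probability.

The energy zero is extensively degenerate. The dimension $Z(G)$ of the space of \emph{zero modes}, the kernel of $H$, satisfies
\begin{equation}\label{nullity}
Z(G)/N=z(\alpha)+o(1),
\end{equation}
with a function $z$ recalled below. Bauer and Golinelli \cite{bg} found this formula, and Bordenave, Lelarge and Salez \cite{bls} proved it for all $\alpha$. Coste and Salez \cite{cs} later showed that the spectrum next to the delta peak changes its nature at $\alpha=e$.

Two other special values appear in \cite{bg}: $\alpha_d=1.421529\cdots$ and $\alpha_r=3.154985\cdots$. We call $]\alpha_d,\alpha_r[$ the \emph{window}. The zero modes carried by certain maximal finite bicolored trees have a density $z_{loc}(\alpha)$, which equals $z(\alpha)$ outside the window and is smaller inside. From this a delocalization transition at $\alpha_d$ and a relocalization transition at $\alpha_r$ were inferred. But $z_{loc}$ counts one family of localized states only, and in a degenerate eigenspace a better choice of basis might close the gap.

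The closest later results that we know do not decide the matter. Bhola, Biswas, Islam and Damle \cite{bbid} show that, for random hopping on diluted bipartite lattices, an orthonormal basis of zero modes can be chosen inside regions analogous to the bicolored trees, and they study the percolation of these regions numerically. This is again one construction. Sathe, Harper and Roy \cite{shr} relate compactly supported orthonormal bases to projectors of finite range. Their necessary condition concerns complete bases, and leaves open whether all but $o(N)$ of the states can be localized.

Our main result is a bound valid for every choice of basis. Call \emph{extent} of a vector the largest distance in $G$ between two points of its support. A state carried by a tree with $R$ vertices has extent less than $R$. Let $Z_R(G)$ be the largest number of orthonormal zero modes, real or complex, of extent at most $R$. \emph{There is an absolute constant $c>0$ such that, for every $\alpha>0$ and every sequence of integers $R=R(N)\to\infty$ with $\alpha^{5R}\le N$,}
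\begin{equation}\label{main}
c\,\ell(\alpha)-o(1)\;\le\;\frac{Z(G)-Z_R(G)}{N}\;\le\;\ell(\alpha)+o(1).
\end{equation}
\emph{The function $\ell$, given by (\ref{ell}), is positive in the window and zero outside. Moreover,}
\begin{equation}\label{better}
Z_R(G)/N\ge z_{loc}(\alpha)+\gamma(\alpha)-o(1),
\end{equation}
\emph{where $\gamma$, given by (\ref{gamma}), is positive in the window.}

So $z_{loc}$ can be improved throughout the window, but never up to $z$. There, in any orthonormal basis of the kernel, at least $(c\,\ell(\alpha)-o(1))N$ vectors have extent larger than $\log N/(5\log\alpha)$, a fifth of the typical distance in the giant component. This gives $\alpha_d$ and $\alpha_r$ a meaning that does not depend on a basis. The critical exponent changes, however: $z-z_{loc}$ vanishes linearly at both thresholds and $\ell$ vanishes cubically.

The effect has no counterpart in finite dimension. On a diluted cubic lattice, one can require zero modes to vanish on walls, two sites thick, that cut the sample into cubes of side $R$. This costs $O(N/R)$ dimensions, and what remains is an orthogonal sum over the cubes (a classical argument, see \cite{ds}). On the random graph, cutting is expensive. The difficulty in (\ref{main}) is to show that no arrangement of overlapping orthogonal states does much better than cutting.

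\bigskip

We first collect the functions involved. As in \cite{bg}, $(A,B)$ is the solution with smallest $A$ of
\begin{equation}\label{AB}
A=\alpha e^{-B},\qquad B=\alpha e^{-A}.
\end{equation}
It depends continuously on $\alpha$, and the window is the set where $\alpha A>1$. Let $(\theta,\varphi)$ be the largest solution of
\begin{equation}\label{theta}
\theta=A(1-e^{-\varphi}),\qquad \varphi=\alpha(1-e^{-\theta}).
\end{equation}
It is continuous too, and positive exactly when $\alpha A>1$. The function $A^\star$ of \cite{bg} is $A-\theta$, and
\begin{equation}\label{z}
z=\frac{A+B+AB}{\alpha}-1,\qquad
z_{loc}=\frac{A^\star+B+A^\star B-Be^{A^\star}}{\alpha}.
\end{equation}

Let $f(x)=x-2+(2+x)e^{-x}=x^3/6+O(x^4)$, which is the mean of $(Y-2)^+$ for a Poisson variable $Y$ of mean $x$. With $\mu=\alpha e^{-\alpha}$, the two new functions are
\begin{align}
\ell(\alpha)&=\frac12 f(\theta)+\frac{A}{2\alpha}f(\varphi),\label{ell}\\
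\gamma(\alpha)&=(1-e^{-\theta})\bigl(1-(1+\mu)e^{-\mu}\bigr).\label{gamma}
\end{align}

When $\alpha$ tends to a threshold from inside the window, (\ref{theta}) gives $\theta\sim2(\alpha A-1)/(1+\alpha)$, hence
\begin{equation}\label{exponents}
\ell\sim\frac{2(\alpha A-1)^3}{3(1+\alpha)^2},\qquad
z-z_{loc}\sim\frac{2(1+B-\alpha)}{\alpha(1+\alpha)}\,(\alpha A-1).
\end{equation}
The factor $1+B-\alpha$ is about $0.28$ at $\alpha_d$ and $0.14$ at $\alpha_r$. By (\ref{AB}), $d\log(\alpha A)/d\log\alpha=(2-B-AB)/(1-AB)$, which is about $1.59$ at $\alpha_d$ and $-3.78$ at $\alpha_r$. So $\alpha A-1$ has simple zeros there, and the exponents are $3$ and $1$ as announced.

\bigskip

We now color the vertices, using the message form of leaf removal \cite{ks,zm}. In a locally finite graph, each directed edge $u\to v$ carries a label, equal to $\sU$ at time $0$. Its label at time $t+1$ is computed from the labels at time $t$ of the edges $w\to u$ with $w\ne v$. It is $\sM$ if one of these is $\sL$, it is $\sL$ if all of them are $\sM$ (in particular if there are none), and it is $\sU$ otherwise. By induction, a label $\sL$ or $\sM$ never changes. When no time is specified we mean the final labels.

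A vertex is \emph{green} if all the labels it receives are $\sM$, and \emph{brown} if at least two of them are $\sL$. Write $\cG$ and $\cB$ for these two sets. A green vertex sends $\sL$ to each neighbor and receives $\sM$ back, so its neighbors are brown. Conversely, a vertex that sends $\sL$ to a brown vertex receives $\sM$ back, so it is green. Let $\Gamma$ be the bipartite graph on $\cG\cup\cB$ formed by the edges at green vertices. These are exactly the edges that carry $\sL$ one way and $\sM$ the other.

Let $\cK$ be the space of zero modes supported on $\cG$. These are the functions on $\cG$ whose sum around every brown vertex vanishes.

Suppose $G$ is finite. For $b\in\cB$, let $\tau(b)$ be the first time at which $b$ receives an $\sL$, and let $\sigma(b)$ be a vertex that sends it. Every other neighbor $b'$ of $\sigma(b)$ has sent $\sM$ before that time, so
\begin{equation}\label{triangular}
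\tau(b')<\tau(b)\qquad\text{if $b'\neq b$ is adjacent to $\sigma(b)$.}
\end{equation}
In particular $\sigma$ is injective. Put $I=\cG\setminus\sigma(\cB)$.

Let $\pi:\widetilde G\to G$ be the universal cover, with one tree for each component of $G$. Its labels and colors are those of $G$, pulled back. In the next statement no decay at infinity is assumed.

\claim{i}{On $G$ as on $\widetilde G$, a function on the green vertices that sums to zero around each brown vertex, and vanishes over $I$, is zero. A function on the brown vertices that sums to zero around each green vertex is zero.}

By (\ref{triangular}), the first function vanishes over $\sigma(b)$ by induction on decreasing $\tau(b)$, using the equation at $b$. The second vanishes over $b$ by induction on increasing $\tau(b)$, using the equation at $\sigma(b)$. In particular, the equations defining $\cK$ are linearly independent, and $|I|=\dim\cK\le Z(G)$.

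\claim{ii}{On a locally finite tree, a vertex belongs to the support of a finitely supported zero mode if and only if it is green.}

Take such a zero mode. Its restriction to either parity class is again a zero mode, so we may assume that it lives on one class. If $u$ is in the support, each neighbor $w$ of $u$ has another neighbor $u'$ in the support. We claim that every edge $u\to v$ leaving the support is labelled $\sL$, and use induction on the number of support points on the side of $u$. For $w\ne v$, the edge $u'\to w$ is $\sL$ by induction, so $w\to u$ is $\sM$. Hence $u\to v$ is $\sL$. It follows that $w\to u$ is $\sM$ for every $w$, so $u$ is green.

Conversely, put the value $1$ on a green vertex. Behind each of its neighbors choose a vertex that sends $\sL$ to this neighbor, and give it the value $-1$. Repeat behind the remaining neighbors of the chosen vertices, with alternating signs, always choosing the earliest $\sL$. The times decrease, so the process stops, and it produces a zero mode.

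\bigskip

We come to the central argument, which is deterministic. It converts a large orthonormal family into cheap ways of cutting $\Gamma$.

The \emph{excess} $\ex(X)$ of a finite graph $X$ is the maximum, over its subgraphs (the empty one included), of the number of edges minus the number of vertices. We write $X[\Phi]$ for the subgraph of $X$ induced on a vertex set $\Phi$. The \emph{cost} of a set $S$ of vertices of $\Gamma$ is
\begin{equation}\label{cost}
\kappa(S)=|S\cap\cB|+\dim\{y|_{S\cap\cG}:y\in\cK\}.
\end{equation}
It is subadditive.

\claim{iii}{Let $G$ be finite and $R\ge1$. Let $\psi_1,\dots,\psi_m$ be orthonormal zero modes of extent at most $R$. Assume that the support of each $\psi_i$ contains a vertex $v_i$ whose ball of radius $2R+1$ induces a tree. Put $r=|I|-m$. Then there is a decreasing sequence of vertex sets $\Phi_t$, which starts with all non-isolated vertices of $\Gamma$, loses at most two vertices at each step, and ends with the empty set. For each $t$ there is a set $S_t$ with $\kappa(S_t)\le r$ such that}
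\begin{equation}\label{split}
\ex(X)\le\ex(X[\Phi_t])+\ex(X-\Phi_t)\qquad\text{\emph{for every subgraph $X$ of $\Gamma-S_t$.}}
\end{equation}

The proof has four steps. We use sheaves on graphs and their Euler characteristic, as in Friedman's work \cite{friedman} but with arrows reversed. The idea of looking at the intermediate stages of a long derivation is borrowed from width lower bounds in proof complexity \cite{bw}.

First we lift the family to $\widetilde G$. For each $\tilde v$ over $v_i$, the map $\pi$ is an isomorphism between the balls of radius $2R+1$ around $\tilde v$ and $v_i$. Let $\psi_{i,\tilde v}$ be $\psi_i\circ\pi$ within distance $R$ of $\tilde v$, and zero elsewhere. It is a finitely supported zero mode, so it lives on green vertices by (ii).

Each point over the support of $\psi_j$ is within distance $R$ of exactly one lift of $v_j$. If the supports of $\psi_{i,\tilde v}$ and $\psi_{j,\tilde w}$ meet, then $\tilde w$ is the only lift of $v_j$ within distance $2R$ of $\tilde v$. So $\psi_{j,\tilde w}$ agrees with $\psi_j\circ\pi$ on the support of $\psi_{i,\tilde v}$, and the scalar product of the two lifts is $\langle\psi_i,\psi_j\rangle$. If $i=j$, we also have $\tilde w=\tilde v$. Thus all the lifts together form an orthonormal family.

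The second step is a general fact. A \emph{system} $\cS$ on $G$ consists of finite dimensional complex vector spaces $\cS_v$ and $\cS_e$, attached to vertices and edges, and of a linear map $\cS_v\to\cS_e$ whenever $v$ is an end of $e$. A subsystem is a choice of subspaces respected by the maps. Put
\[
\chi(\cS)=\sum_v\dim\cS_v-\sum_e\dim\cS_e .
\]
A \emph{solution} assigns to each vertex $\tilde v$ of $\widetilde G$ an element of $\cS_{\pi(\tilde v)}$, in such a way that the two ends of every edge have the same image.

Suppose that the only solution is zero. Then \emph{$\cS$ can be reduced to the zero system through subsystems, changing one edge and one of its ends at a time, without ever decreasing $\chi$. In particular $\chi(\cS)\le0$.}

Indeed, suppose that $\cS_v\to\cS_e$ is not onto, with $e=uv$. Replace $\cS_e$ by the image of this map, and $\cS_u$ by the preimage of that image. The dimension drops at $u$ by no more than at $e$. We call this \emph{pruning}. It stops when all maps are onto. At that point any element of a vertex space extends to a solution, by moving outward in the tree. So all vertex spaces are zero, and therefore all edge spaces too.

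In the third step we apply this to a system built from the $\psi_i$. Write $\partial v$ for the set of neighbors of $v$ in $\Gamma$, and consider the equations
\begin{equation}\label{harmonic}
\sum_{u\in\partial v}x_u=
\begin{cases}x_v&\text{if $v$ is green,}\\ 0&\text{if $v$ is brown.}\end{cases}
\end{equation}
For $v$ in $\Gamma$, let $\cF_v$ be the space of functions on $\{v\}\cup\partial v$ that satisfy the equation at $v$. For an edge $e$ of $\Gamma$, let $\cF_e$ be the space of functions on its two ends. The maps are restrictions, and all spaces outside $\Gamma$ are zero. Since $\dim\cF_v=|\partial v|$, we have $\chi(\cF)=0$. The solutions of $\cF$ are the functions $x$ on $\pi^{-1}(\Gamma)$ that satisfy (\ref{harmonic}) everywhere.

Form the direct sum of $\cF$ with an auxiliary system, defined as follows. For each $i$ there is a coordinate $a_i$ at $v_i$. For each $g\in I$ in the support of $\psi_i$ there is a wire along the geodesic from $v_i$ to $g$. The wire has one new coordinate on each edge of this path and on each of its vertices other than $v_i$, with identity maps, the first edge reading $a_i$. Call $a_i^g$ the coordinate at the end of the wire (it is $a_i$ if $g=v_i$). Wires do not change $\chi$, so the direct sum has $\chi=m$.

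Now impose on the space at each $g\in I$, one vertex after the other, the linear condition
\begin{equation}\label{impose}
x_g+\sum_i\psi_i(g)\,a_i^g=0 .
\end{equation}
A solution of the resulting system $\cS^*$ consists of a solution $x$ of (\ref{harmonic}) on the cover and of numbers $a_{i,\tilde v}$, such that
\[
y=x|_{\rm green}+\sum_{i,\tilde v}a_{i,\tilde v}\,\psi_{i,\tilde v}
\]
vanishes over $I$. The sum is locally finite. The function $y$ sums to zero around each brown vertex, so $y=0$ by (i).

By (\ref{harmonic}), $x|_{\rm green}$ is the image of $x|_{\rm brown}$ under the adjacency matrix of $\widetilde G$. It is therefore orthogonal to every finitely supported zero mode. The scalar product of $y$ with $\psi_{i,\tilde v}$ then gives $a_{i,\tilde v}=0$. Hence $x|_{\rm green}=0$, and $x|_{\rm brown}=0$ by (i). So $\cS^*$ has no nonzero solution, and we prune it down to zero.

Let $\cS^t$ be the system at stage $t$ of the whole process, from the direct sum down to zero. Let $q$ be the number of conditions (\ref{impose}) not yet imposed at this stage. Then $\chi(\cS^t)\ge m-|I|+q$. The projection on $\cF$ has an image $\cJ^t\subset\cF$ and a kernel $\mathcal N^t$, both of which are systems. Imposing the $q$ remaining conditions on $\mathcal N^t$ gives a subsystem of $\cS^*$, which has $\chi\le0$ by the second step. So $\chi(\mathcal N^t)\le q$, and
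\begin{equation}\label{chi}
\chi(\cJ^t)=\chi(\cS^t)-\chi(\mathcal N^t)\ge-r .
\end{equation}
The systems $\cJ^t$ decrease from $\cF$ to zero. Each step affects only one vertex and at most one edge at that vertex.

The fourth step extracts a cut from (\ref{chi}). Fix $t$ and write $\cJ=\cJ^t$. In the plane $\cF_{uv}$, let $\delta_u$ be the vector with $x_u=1$ and $x_v=0$. Call the edge $uv$ \emph{oblique} if $\cJ_{uv}$ is a line containing neither $\delta_u$ nor $\delta_v$, and let $\omega$ be the number of oblique edges. Let $h_v$ be the number of $u\in\partial v$ with $\delta_u\in\cJ_{uv}$, and define
\[
P=\{v:\ x_v\ne0\text{ for some }x\in\cJ_v\},\qquad
Q=\{v:\ h_v\ge1\},\qquad \Phi_t=P\cap Q .
\]
The sets $\Phi_t$ decrease in the way stated in (iii).

Edge by edge, one sees that $\sum_e\dim\cJ_e=\omega+\sum_vh_v$. An element of $\cJ_v$ with $x_v=0$ is supported on the $h_v$ neighbors just counted, and has zero sum. Hence $\dim\cJ_v\le h_v-\mathbf 1_{v\in Q}+\mathbf 1_{v\in P}$, and (\ref{chi}) gives
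\begin{equation}\label{count}
\omega+|Q\setminus P|-|P\setminus Q|\le r .
\end{equation}

If $v\in P$ and $u\in\partial v$, then $\cJ_{uv}$ contains a vector with $x_v\neq0$. This has two consequences. If $u\notin Q$, the edge is oblique. If $v\notin Q$ and the edge is not oblique, then $\cJ_{uv}=\mathbb C\delta_v$, and so $u\in Q\setminus P$.

Let $C$ be a component of $\Gamma[P\setminus Q]$. All its edges are oblique. If $C$ contains a cycle, or if an oblique edge leaves $C$, we can assign to the vertices of $C$ distinct oblique edges incident to them. To do so, take a spanning tree rooted at an end of an extra oblique edge. Give that edge to the root, and give every other vertex the edge to its parent. Different components use different edges.

Otherwise $C$ is a tree and no oblique edge leaves it. For $v\in C$, the space $\cJ_v$ is a line on which $x_v\ne0$, and its coordinates outside $C$ vanish. Along the oblique edges these lines glue into a nowhere vanishing solution $x$ of (\ref{harmonic}) on the tree $C$ alone. Then
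\[
\sum_{g\in C\cap\cG}|x_g|^2=\sum_{b\in C\cap\cB}x_b\sum_{g\in C\cap\partial b}\overline{x_g}=0 .
\]
So $C$ is a single brown vertex, and all its neighbors in $\Gamma$ lie in $Q\setminus P$.

Let $\beta$ be the number of components of this last kind. They impose on $\cK$ independent equations that involve only vertices of $Q\setminus P$. Hence $\kappa(Q\setminus P)\le|Q\setminus P|-\beta$. There are $\omega-|P\setminus Q|+\beta$ oblique edges left unassigned. Let $S_t$ consist of $Q\setminus P$ and of the brown ends of these edges. Then $\kappa(S_t)\le r$ by (\ref{count}).

In $\Gamma-S_t$, an edge that lies neither inside $\Phi_t$ nor outside $P\cup Q$ is oblique. It is therefore assigned to one of its ends, in $P\setminus Q$. In any subgraph, such edges are at most as numerous as the vertices in $P\setminus Q$. This gives (\ref{split}) and completes the proof of (iii).

\bigskip

We return to the random graph. It converges locally in probability to the Galton--Watson tree $\cT$ with Poisson offspring of mean $\alpha$: the empirical distribution of balls of any fixed radius converges \cite{hofstad}. Labels at a fixed time are local functions. We can therefore fix $T=T(N)\to\infty$ so slowly that $G$, with its labels at times $T-1$, $T$ and $T+1$, converges locally to $\cT$ with its final labels. Counts weighted by degrees converge as well, because the degrees have bounded second moment. Let $\Gamma_T$ be the subgraph of $\Gamma$ formed by the edges that carry $\sL$ one way and $\sM$ the other at time $T$.

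In $\cT$, let $A_t$ and $\alpha-B_t$ be the mean numbers of children that send $\sL$ and $\sM$ to the root at time $t$. Then $A_0=0$, $B_0=\alpha$, $A_{t+1}=\alpha e^{-B_t}$ and $B_{t+1}=\alpha e^{-A_t}$, so $(A_t,B_t)\to(A,B)$. The numbers of children that send each final label are independent Poisson variables, with means
\begin{equation}\label{means}
\lambda_\sL=A,\qquad \lambda_\sM=\alpha-B,\qquad \lambda_\sU=B-A .
\end{equation}
The root is green with probability $A/\alpha$ and brown with probability $1-(1+A)B/\alpha$. The difference of these two numbers is $z$.

The \emph{causes} of a label $\sL$ on $u\to v$ are all the other labels entering $u$. The causes of a label $\sM$ are the other labels $\sL$ entering $u$. Call a label \emph{infinite} if it has an infinite chain of causes. On an edge of $\Gamma$, this means that the component of $\Gamma$ is infinite on the side of the sender. The mean numbers of children that send an infinite $\sL$ and an infinite $\sM$ form the largest solution of (\ref{theta}), so they are $\theta$ and $\varphi$.

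The \emph{backbone} is the union of the doubly infinite paths in the graph $\Gamma$ of $\cT$. The root has degree $j\ge2$ in the backbone in two cases: it receives exactly $j$ infinite labels $\sL$, or it is green and receives exactly $j$ infinite labels $\sM$. Thus $\ell(\alpha)$ is half the mean of $(j-2)^+$.

The finite analogue of the backbone is the 2-core of $\Gamma_T$, its largest subgraph of minimum degree at least two. In either graph, a \emph{branch vertex} is a vertex of degree at least three. A \emph{link} is a path between branch vertices, possibly equal, whose interior vertices have degree two. Let $n$ be the number of links of $\Gamma_T$. There are at most $2n/3$ branch vertices, and $\ex(\Gamma_T)$ is $n$ minus their number.

\claim{iv}{The 2-core of $\Gamma_T$ converges locally to the backbone, jointly with $G$ and its labels. Moreover $n\ge\ex(\Gamma_T)=(\ell(\alpha)+o(1))N$.}

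Let $d_j(v)$ be the degree of $v$ after $j$ rounds of deleting all vertices of degree at most one, with $d_j(v)=0$ if $v$ has been deleted. Let $d_\infty(v)$ be its degree in the 2-core. We have $2\ex(\Gamma_T)=\sum_v(d_\infty(v)-2)^+$. Comparing with the subgraph of non-isolated vertices left after $j$ rounds gives
\[
0\le\sum_v\bigl[(d_j(v)-2)^+-(d_\infty(v)-2)^+\bigr]\le\#\{v:d_j(v)=1\}.
\]
In $\cT$, the degree $d_j$ of the root decreases to its backbone degree. The events $\{d_j=1\}$ are disjoint, so their probabilities tend to zero. Letting $N\to\infty$ and then $j\to\infty$ gives the value of the excess.

The same inequality shows that, for large $j$, all but a small fraction of the vertices with $d_j\ge3$ keep all their remaining edges in the 2-core. So any local limit of the 2-core is a subgraph of the backbone, without vertices of degree one, that contains all backbone edges at branch vertices. Almost surely every backbone edge lies on a finite link, so this subgraph is the whole backbone.

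\bigskip

Two more properties of the links are needed. Both are stated for $\alpha$ in the window, and hold with probability tending to one. The first says that cutting many links is expensive.

\claim{v}{There is an absolute constant $J$ such that every set $S$ meeting more than $n/6$ links has $\kappa(S)\ge n/(12J)$.}

Call a link \emph{$J$-good} if two conditions hold. Each of its vertices lies on at most $J$ links. Each of its green vertices is in the support of a finitely supported zero mode, carried by green vertices, that meets at most $J$ links.

A typical link of $\cT$ is obtained by conditioning the root to be a branch vertex, biasing by its backbone degree, and choosing one of its links uniformly. Let $\rho_J(\alpha)$ be the probability that this link is $J$-good. By (ii), $\rho_J(\alpha)$ increases to $1$ as $J\to\infty$.

The component of the root in $\Gamma$, with its infinite labels marked, is a multitype Galton--Watson tree whose offspring laws are continuous in $\alpha$. Goodness is certified by finitely many generations of it. So $\rho_J$ is lower semicontinuous, and on any compact part of the window a single $J$ gives $\rho_J>12/13$.

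Near the thresholds, $\theta$ and $\varphi$ tend to zero. Follow the backbone away from the root. A brown vertex has a Poisson number of backbone children, of mean $\theta$, conditioned to be positive. Independently, it has a Poisson number of children that are leaves of $\cT$, of mean $\mu$. A green vertex has a Poisson number of backbone children, of mean $\varphi$, conditioned to be positive. With probability tending to one, both ends of the typical link therefore have degree three, and each of the four adjacent links has an interior brown vertex that carries a leaf.

In that case take a zero mode given by (ii) for a green vertex of the link. Restrict it to the component of $\Gamma$, set it to zero beyond those four brown vertices, and adjust its values on the four leaves. The result is a zero mode that meets at most five links. So $\rho_5\to1$ at both thresholds, and one value of $J$ gives $\rho_J>12/13$ on the whole window.

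By (iv), at most $n/12$ links of $\Gamma_T$ then fail to be $J$-good, so $S$ meets more than $n/12$ good links. Take one of them, and a vertex $s$ of $S$ on it. If $s$ is brown, discard the links through $s$. If $s$ is green, choose $y\in\cK$ with $y(s)\ne0$ that meets at most $J$ links, and discard these links. Repeat with the remaining good links that meet $S$. This selects at least $n/(12J)$ distinct vertices of $S$. Each chosen $y$ vanishes on all vertices selected later, so the restrictions of these vectors to $S$ are independent. This proves (v).

The second property says that the links cannot be distributed among small parts. Put $k=2^{60}$.

\claim{vi}{If $X_1,\dots,X_k$ are disjoint vertex sets, each containing at most $3n/k$ of the $2n$ link ends, then $\sum_i\ex(\Gamma_T[X_i])<n/6$.}

We first prove this for a bipartite configuration model, in which given green and brown half-edges are paired uniformly at random. Condition on the set of half-edges that are link ends. Permuting these, with colors preserved, only pairs the half-edges of the 2-core differently among themselves, and leaves the set of link ends unchanged. So the law of the matching of the $2n$ ends defined by the links is invariant under such permutations.

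Consider a matching with $n_1$ green pairs, $n_2$ brown pairs and $n_3$ mixed pairs. Its orbit has at least $(2n_1-1)!!\,(2n_2-1)!!\,n_3!\ge n_1!\,n_2!\,n_3!\ge n!/3^n$ elements. Each matching thus has conditional probability at most $3^n/n!$.

The 2-core of the graph induced on $X_i$ consists of whole links and of isolated cycles. So if (vi) fails, there are disjoint sets $Y_i\subset X_i$ of branch vertices, of total size $s$, such that at least $j=s+\lceil n/6\rceil$ links have both ends in the same $Y_i$. For each choice of the union of the $Y_i$, among at most $2^n$, there are at most $k^s$ choices of the sets themselves.

To specify the matching, choose one end of each link, choose $j$ of these ends whose partners lie in the same set, and then choose all partners. This leaves at most $4^n\,2^n\,(3n/k)^j(2n)^{n-j}\le8^n(3n)^nk^{-j}$ possibilities. The conditional probability of failure is at most
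\begin{equation}\label{union}
2^n\,8^n\,(3n)^n\,k^{-n/6}\,\frac{3^n}{n!}\le\bigl(144\,e\,k^{-1/6}\bigr)^n\le2^{-n}.
\end{equation}

We transfer this bound to $G$ by counting labelled graphs, in the spirit of \cite{bc}. Let $d_v(s,s')$ be the number of edges at $v$ with incoming label $s$ and outgoing label $s'$ at time $T$. Put $d_v(s)=\sum_{s'}d_v(s,s')$ and $N_{ss'}=\sum_vd_v(s,s')$. By local convergence, the array $d$ is \emph{typical} with probability tending to one. By this we mean that $N_{ss'}=(\lambda_s\lambda_{s'}/\alpha+o(1))N$, and that all but $o(N)$ outgoing labels are those that the rule computes from the incoming ones. The error terms here are fixed deterministic sequences.

Given $d$, the half-edges of type $(s,s')$ can be paired with those of type $(s',s)$ in
\[
\Omega=\prod_{s<s'}N_{ss'}!\;\prod_s(N_{ss}-1)!!
\]
ways, for any fixed order on the labels. Each labelled simple graph with array $d$ arises from $\prod d_v(s,s')!$ pairings. In a uniform pairing, the edges that carry $\sL$ and $\sM$ form a bipartite configuration model.

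Let $E=\frac12\sum N_{ss'}$ be the number of edges. By (\ref{union}), the probability that the array equals $d$, that $n\ge\ell N/2$, and that (vi) fails is at most
\[
2^{-\ell N/2}\;\frac{p^E(1-p)^{\binom N2-E}\,\Omega}{\prod d_v(s,s')!}.
\]
Fix $\eta>0$. For typical $d$ and large $N$, we have $E=(\alpha/2+o(1))N$ and $pN_{ss'}\le(\lambda_s+\eta)(\lambda_{s'}+\eta)$. By Stirling's formula, the last bound is at most
\[
2^{-\ell N/2}\,e^{-\alpha N+o(N)}\;
\prod_{v,s}\frac{(\lambda_s+\eta)^{d_v(s)}}{d_v(s)!}\;
\prod_{v,s}\frac{d_v(s)!}{\prod_{s'}d_v(s,s')!}.
\]

Sum first over the typical arrays with given $d_v(s)$. The second product then counts ways to put outgoing labels on $O(N)$ half-edges with $o(N)$ departures from the rule, so it contributes $e^{o(N)}$. The first product sums to at most $e^{(\alpha+3\eta)N}$. The total is at most $2^{-\ell N/2}e^{3\eta N+o(N)}$, which tends to zero for small $\eta$. Together with (iv), this proves (vi).

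\bigskip

We can now prove the lower bound in (\ref{main}). It is trivial outside the window, so let $\alpha$ be inside. Call a vertex bad if its ball of radius $2R+1$ does not induce a tree. A bad vertex is the start of a path of at most $4R+2$ edges whose last vertex has an extra edge back to the path. The mean number of bad vertices is therefore $O(R^2\alpha^{4R})=o(N)$.

Take $Z_R(G)$ orthonormal zero modes of extent at most $R$. By linear independence, only $o(N)$ of them are supported entirely on bad vertices. Apply (iii) to the others. Since $|I|\le Z(G)$,
\[
r\le Z(G)-Z_R(G)+o(N).
\]

The number of link ends in $\Phi_t$ goes from $2n$ to $0$. Each step changes it by at most twice the maximal degree, which is $o(n)$. We can thus choose stages $0=t_0\le t_1\le\dots\le t_k$, the last being the final stage, such that each $X_i=\Phi_{t_{i-1}}\setminus\Phi_{t_i}$ contains at most $3n/k$ link ends.

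The set $S=S_{t_1}\cup\dots\cup S_{t_k}$ has cost at most $kr$. Applying (\ref{split}) at these stages in turn, and then (vi), gives
\[
\ex(\Gamma_T-S)\le\sum_i\ex(\Gamma_T[X_i])<n/6 .
\]
If $S$ met at most $n/6$ links, the other links would form a subgraph of excess at least $5n/6-2n/3=n/6$. So $S$ meets more than $n/6$ links, and (v) gives $kr\ge n/(12J)$. By (iv), the lower bound follows with $c=1/(12Jk)$.

The upper bound is obtained by cutting, and here $\alpha$ is arbitrary. Let $\cG_t$ be the set of vertices that receive only $\sM$ at time $t$. Let $\Gamma'$ consist of $\cG_{T-1}$, its neighbors, and the edges between them. All these edges are in $\Gamma_T$. By local convergence, $\Gamma'$ has $(z+o(1))N$ more green than brown vertices.

The number of independent cycles of $\Gamma'$ is its excess plus the number of its components that contain a cycle. The second term is $o(N)$, because short cycles are rare and large components are few. By (iv), deleting at most $(\ell+o(1))N$ green vertices, each lying on a cycle, leaves a forest.

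This forest splits into pieces of at most $R$ vertices after removing at most $N/R$ vertices: root it, and repeatedly remove a lowest vertex whose subtree has more than $R$ vertices. Instead of removing a brown vertex, we remove its green neighbors. By the Cauchy--Schwarz inequality, this deletes $O(N/\sqrt R)=o(N)$ green vertices in all.

Each remaining green vertex still has all its neighbors in $G$. So each component carries at least as many zero modes of $G$ as it has green vertices in surplus over brown ones. Different components carry orthogonal modes, of extent less than $R$. Hence $Z_R(G)\ge(z-\ell-o(1))N$, and (\ref{nullity}) completes the proof of (\ref{main}).

For (\ref{better}), use instead the components of $\Gamma'$ with at most $j$ vertices, and let $j\to\infty$ after $N$. The density of their green surplus tends to
\[
\frac A\alpha\,e^{-\varphi}-e^{-\theta}\bigl(1-(1+A^\star)e^{-A^\star}\bigr)=z_{loc}.
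\]
In the larger components, each brown vertex adjacent to two leaves of $G$ gives one more mode, with opposite values on the two leaves. These modes have disjoint supports and extent $2$. Their density tends to the probability that the root of $\cT$ has at least two children that are leaves and receives an infinite $\sL$. This probability is $\gamma$.

\bigskip

Neither orthogonality nor strict localization can be dropped from (\ref{main}). \emph{For every $\alpha>0$ and $\eta>0$ there is a constant $\xi$ such that, with probability tending to one, there are $(z-\eta)N$ linearly independent zero modes of extent at most $\xi$. There are also $(z-\eta)N$ orthonormal zero modes, each of which has weight at most $\xi e^{-j/\xi}$ at distance greater than $j$ from some vertex, for all $j$.}

The first assertion is just back substitution after leaf removal. For $g\in I$, let $y_g\in\cK$ equal $1$ at $g$ and $0$ on the rest of $I$. By (\ref{triangular}), its values are sums of signs over paths $g,b_1,\sigma(b_1),b_2,\dots$ along which $\tau$ decreases. If $g\in\cG_t$, it is therefore supported within distance $2t$ of $g$. The size of $I\cap\cG_t$ is at least $|\cG_t|$ minus the number of neighbors of $\cG_t$, which exceeds $(z-\eta/2)N$ for large fixed $t$.

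For the second assertion, discard the $g$ that are within distance $2t$ of a vertex of degree larger than a suitable constant. This loses at most $\eta N/2$ vectors. The Gram matrix $D$ of the remaining $y_g$ has range at most $4t$, and its spectrum lies in $[1,K]$ for some constant $K$. L\"owdin's vectors $\sum_{g'}(D^{-1/2})_{g'g}\,y_{g'}$ are orthonormal \cite{lowdin}. The expansion of $D^{-1/2}$ in powers of $1-D/K$ converges geometrically, which gives the exponential tails.

\bigskip

To summarize, the best orthonormal family of strictly localized zero modes misses an extensive part of the kernel exactly when $\alpha_d<\alpha<\alpha_r$. Up to a bounded factor and an error $o(N)$, the number of missing states is the number of independent loops in the bicolored graph $\Gamma_T$. Its cubic onset is the same as that of the treewidth of a barely supercritical random graph \cite{dek}. The obstruction concerns the extent of supports. It does not show that many basis vectors occupy a finite fraction of the sites, and it makes no claim about transport. Our constant $c$ is very small, and we do not know whether $Z_R(G)/N$ has a limit in the window.

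\end{document}
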